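\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\Ls}{\operatorname{Ls}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\U}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Recovering Monotone Preferences]{Necessary and Sufficient Conditions for Recovering Monotone Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A subject makes a growing number of binary choices, and an experimenter fits a monotone preference to them. Chambers, Echenique and Lambert gave sufficient conditions for every sequence of fitted preferences to converge to the subject's own, when all pairs from a dense set are offered. We give necessary and sufficient conditions, for arbitrary sequences of pairs and for both weak and strong rationalization. When all pairs are offered, one property of the dominance order decides both cases. It holds for Anscombe--Aumann acts with multidimensional prizes, and it can hold for the Blackwell order only if there are two states. When the pairs may be selected, the two cases differ sharply. With $d\geq2$ goods, the least Hausdorff dimension of the closure of a successful design, off the diagonal, is $2d$ in the strong case and $2$ in the weak case.
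\end{abstract}
\maketitle

\section{Introduction}

An experimenter shows a subject one pair of alternatives after another and records his choices. She believes that he respects an objective order, such as vector dominance or stochastic dominance. After each answer she selects a continuous preference that respects the order and fits the record. When must her selections converge to his preference?

Chambers, Echenique and Lambert \cite{CEL18}, henceforth CEL, posed this question and proved two convergence theorems. One concerns strictly monotone preferences and \emph{weak} rationalization, in which the chosen alternative need only be at least as good as the rejected one. The other concerns weakly monotone preferences and \emph{strong} rationalization, in which indifference is observed. Both theorems give sufficient conditions, and both assume that every pair from a dense set is eventually offered. We determine exactly when each conclusion holds, without restricting the pairs.

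Two things can go wrong. Suppose first that the alternatives are consumption bundles, and that every bundle offered contains some of each good. The data then place no useful lower bound on a bundle that lacks one good. Suppose next that the experimenter splits the bundles into two regions and only offers pairs within a region. With infinitely many observations, continuity joins the two rankings along the common border. With finitely many, she can raise the utility of the upper region as much as she likes. Our conditions rule out failures of these two kinds, and we show that there are no others.

We have three groups of results.

The first is the characterization. Both conclusions require the \emph{bracketing property}: near each alternative, finitely many experimental alternatives bound a whole neighborhood of it from below, and finitely many bound one from above. Weak rationalizations converge if and only if the pairs also have a \emph{cut property} (Theorem~\ref{thm:weak}). Strong rationalizations converge if and only if they also have a \emph{linking property} (Theorem~\ref{thm:strong}). None of the three properties refers to preferences. They are sufficient on any separable metric space, and necessary under regularity assumptions met by all our applications.

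The second group identifies the environments in which recovery is possible. CEL's theorem for weak rationalization needs an open dominance relation, which excludes stochastic dominance. We show that, when all pairs are offered, weak and strong recovery hold under the same condition. Weak rationalizations therefore converge for lotteries and Anscombe--Aumann acts, even with multidimensional prizes. In contrast, for information structures on three or more states, no design guarantees convergence to any strictly Blackwell-monotone preference.

The third group measures how many pairs can be omitted. For strong recovery on a cube of dimension $d$, the offered pairs must be dense among all incomparable pairs, a set of dimension $2d$. For weak recovery a set of dimension $2$ suffices, whatever the number of goods, and no smaller dimension does (Theorem~\ref{thm:dim}).

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:applications} contains applications, and Section~\ref{sec:discussion} discusses the assumptions. Proofs are in the appendices.

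\subsection*{Literature Review}
The closest results are Theorems 9 and 11 of CEL and their successors. The published version \cite[Theorem 1]{CEL21} proves convergence of weak rationalizations within any closed class of locally strict preferences, again when all pairs from a dense set are offered. That theorem covers classes that are not monotone. It does not apply to the full class of strictly monotone preferences on the closed orthant or on lotteries, as we explain in Section~\ref{sec:discussion}. The same authors treat strong rationalization for monetary Anscombe--Aumann acts in \cite[Theorem 5]{CEL23}. K\"ubler, Malhotra and Polemarchakis \cite[Proposition 1]{KMP} show that a dense set of pairs reveals each strict comparison of interior bundles in finite time. All these conditions are sufficient ones, and we know of no earlier converse.

Gorno \cite{Gorno} gives conditions on collections of choice problems under which the entire choice behavior identifies a preference. Example~\ref{ex:halves} shows that such identification does not imply recovery from finite data, even under monotonicity. Azrieli, Chambers and Healy \cite{ACH} and Kumar \cite{Kumar} characterize what experiments can elicit when the alternatives are finite in number, so that no question of approximation arises.

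Several of our tools are borrowed. Bounding an unobserved comparison by an observed one is the argument of CEL and of \cite{KMP}. Building a rival preference from the set of alternatives revealed worse than a given one goes back to Mas-Colell \cite{MC}, and is also used in \cite{KMP}. Our interpolation lemma is an elementary case of the order-preserving extension that Nishimura, Ok and Quah \cite{NOQ} use for rationalization. Bracketing is a two-sided variant of the condition that defines quasicontinuous domains \cite{GLS}. That condition is known to pass to spaces of probabilities \cite{GL}, which parallels our verification for lotteries.

\section{Model}\label{sec:model}

\subsection{Definitions and notation}

The set of alternatives $X$ is a separable metric space with a preorder $\geq$, called \emph{dominance}. For $A\subseteq X$, let
\[
\up A=\{x: x\geq a\text{ for some }a\in A\},\qquad \dn A=\{x: a\geq x\text{ for some }a\in A\},
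\]
and write $[x,y]=\up x\cap\dn y$. An alternative $x$ is \emph{least} if $\up x=X$, and \emph{greatest} if $\dn x=X$. We also fix a relation $>$ contained in $\geq$, called \emph{strict dominance}. It may be the strict part of $\geq$, or a smaller relation such as $\gg$ on $\R^d$.

A \emph{preference} is a complete and transitive relation $\succeq$ that is closed in $X\times X$. Every preference has a continuous utility \cite{Debreu}. A preference is \emph{weakly monotone} if $x\geq y$ implies $x\succeq y$. It is \emph{strictly monotone} if, in addition, $x>y$ implies $x\succ y$. It is \emph{locally strict} \cite{BS} if $\succeq$ is the closure of $\succ$. We write $\U$ for the set of continuous, weakly increasing real functions on $X$.

Given preferences $\succeq_k$, let $\Li$ be the set of pairs all of whose neighborhoods meet $\succeq_k$ for all large $k$. Let $\Ls$ be the set of pairs all of whose neighborhoods meet $\succeq_k$ for infinitely many $k$. Both sets are closed. We write $\succeq_k\to\succeq$ if $\Li=\Ls={\succeq}$; this is \emph{closed convergence}.

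For the converses we need the order and the topology to be compatible. The order is \emph{regular} if there are continuous functions $\varphi_1,\varphi_2,\ldots:X\to[0,1]$ such that
\begin{itemize}
\item $x\geq y$ if and only if $\varphi_i(x)\geq\varphi_i(y)$ for all $i$;
\item $x_n\to x$ if and only if $\varphi_i(x_n)\to\varphi_i(x)$ for all $i$.
\end{itemize}
Vector dominance on any subset of $\R^d$ is regular. So is every closed partial order on a compact metric space (see Appendix~\ref{app:prelim}).

\subsection{Experiments and recovery}

A \emph{design} consists of a countable dense set $B\subseteq X$ and a sequence $B_1,B_2,\ldots$ of two-element subsets of $B$. These pairs are said to be \emph{offered}. The design is \emph{exhaustive} if every two-element subset of $B$ is offered. CEL consider only exhaustive designs.

The subject has a preference $\succeq^*$. A \emph{choice sequence for $\succeq^*$} assigns to each offered pair $B_i$ a nonempty set $c(B_i)$ of its $\succeq^*$-best elements. A preference $\succeq_k$ is a \emph{weak rationalization of order $k$} if the elements of $c(B_i)$ are $\succeq_k$-best in $B_i$ for all $i\leq k$. It is a \emph{strong rationalization of order $k$} if it agrees with $\succeq^*$ on each of $B_1,\ldots,B_k$. A strong rationalization is also a weak one, for any choice sequence.

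\begin{definition}
A design achieves \emph{weak recovery} if $\succeq_k\to\succeq^*$ for every strictly monotone $\succeq^*$, every choice sequence for $\succeq^*$, and all strictly monotone weak rationalizations $\succeq_k$ of order $k$.

It achieves \emph{strong recovery} if $\succeq_k\to\succeq^*$ for every weakly monotone $\succeq^*$ and all weakly monotone strong rationalizations $\succeq_k$ of order $k$.
\end{definition}

These are the conclusions of Theorems 9 and 11 of CEL, respectively.

\section{Results}\label{sec:results}

\subsection{Motivation}

We begin by making precise the two failures described in the introduction.

\begin{example}\label{ex:boundary}
Let $X=\R^2_+$, with strict dominance $\gg$. Take an exhaustive design on the strictly positive rational bundles, and let the subject have utility $x_1+x_2$. For $M_k$ large enough,
\[
u_k(x)=\min\{x_1+x_2,\ M_kx_1,\ M_kx_2\}
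\]
equals the subject's utility on the first $k$ pairs. It represents a strictly monotone strong rationalization $\succeq_k$. But $(0,0)\succeq_k(1,0)$ for all $k$, so $\succeq_k\not\to\succeq^*$.\footnote{Thus Theorems 2, 3 and 9 of CEL, read literally, need a further hypothesis on the closed orthant. The proof of their Theorem 9 applies its local strictness assumption to intransitive relations as well, and in that form the assumption fails on $\R^2_+$. Their Theorem 11 and \cite[Theorem 1]{CEL21} are not affected. Proposition~\ref{prop:orthant} gives the exact hypothesis that is missing.}
\end{example}

\begin{example}\label{ex:halves}
Let $X=[0,1]^d$ with $d\geq2$, let $>$ be the strict part of $\geq$, and let $B$ be the set of rational points. Fix an irrational $\alpha\in(0,1)$, and offer exactly those pairs whose members lie on the same side of $\{x_1=\alpha\}$. Two strictly monotone preferences that weakly rationalize the same infinite choice sequence are then equal. Nevertheless, the design does not achieve weak recovery. Both claims are proved in Appendix~\ref{app:applications}.
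\end{example}

\subsection{Brackets}

A finite set $A\subseteq B$ is a \emph{lower bracket} of $x$ if $x\in\inte\up A$. It is an \emph{upper bracket} of $x$ if $x\in\inte\dn A$.

\begin{definition}
The \emph{bracketing property} holds if every neighborhood of every alternative $x$ contains a lower bracket of $x$, unless $x$ is least, and an upper bracket of $x$, unless $x$ is greatest.
\end{definition}

The property depends on the order and on $B$, but not on which pairs are offered.

\subsection{Weak rationalizations}

A \emph{cut} is a set $L\subseteq B$ with $B\cap\dn L=L$. An offered pair \emph{straddles} $L$ if exactly one of its members is in $L$. Let $K_L$ be the smallest closed preorder on $X$ that contains $\geq$ and contains $(q,p)$ whenever $\{p,q\}$ is offered, $p\in L$ and $q\notin L$.

\begin{definition}
The \emph{cut property} holds if, for every cut $L$, at least one of the following is true:
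\begin{enumerate}
\item[(a)] $b\mathrel{K_L}a$ for all $a\in L$ and $b\in B\setminus L$;
\item[(b)] $y\mathrel{K_L}x$ for some $x>y$.
\end{enumerate}
\end{definition}

To interpret the definition, think of a subject who never picks the member of $L$ from a straddling pair. The relation $K_L$ collects what follows from this behavior by dominance, transitivity and continuity. The property says that the behavior either ranks all of $B\setminus L$ above all of $L$, or contradicts strict monotonicity.

\begin{theorem}\label{thm:weak}
Suppose that every strictly monotone preference is locally strict.
\begin{enumerate}
\item The bracketing and cut properties together imply weak recovery.
\item Suppose also that the order is regular, that $X$ is connected and locally compact, and that a strictly monotone preference exists. Then weak recovery implies both properties.
\end{enumerate}
\end{theorem}

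\subsection{Strong rationalizations}

Call $(z,z')$ a \emph{step} if $z\geq z'$ or if $\{z,z'\}$ is offered.

\begin{definition}
The \emph{linking property} holds if, whenever $x\not\geq y$ and $U,V$ are neighborhoods of $x,y$, a finite sequence of steps leads from $U\cap\up x$ to $V\cap\dn y$ within the set
\[
Z=(U\cap\up x)\ \cup\ [x,y]\ \cup\ (V\cap\dn y).
\]
\end{definition}

When the order is closed and $x,y$ are incomparable, this says that a pair is offered with one member slightly above $x$ and the other slightly below $y$.

\begin{theorem}\label{thm:strong}
The bracketing and linking properties together imply strong recovery. If the order is regular, then strong recovery implies both properties.
\end{theorem}

CEL obtain strong recovery from two assumptions. The \emph{countable order property} asks that every neighborhood of each $x$ contain elements of $B$ above and below $x$. The \emph{squeezing property} asks that every convergent sequence lie between an increasing and a decreasing sequence with the same limit. The next result shows that Theorem~\ref{thm:strong} contains their theorem, and it specializes both characterizations to their designs.

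\begin{corollary}\label{cor:exhaustive}
Let the design be exhaustive.
\begin{enumerate}
\item The countable order and squeezing properties imply the bracketing property, and the bracketing property implies strong recovery.
\item Under the hypotheses of Theorem~\ref{thm:weak}(2), weak recovery, strong recovery and the bracketing property are equivalent.
\end{enumerate}
\end{corollary}

A failure of recovery could in principle be due to a few unusual preferences. In the usual compact environments, a failure of bracketing affects every strictly monotone preference.

\begin{proposition}\label{prop:none}
Let $X$ be compact and connected. Let $\geq$ be a closed partial order with a least and a greatest element, and let $>$ be its strict part. If the bracketing property fails, then every strictly monotone $\succeq^*$ has a sequence of strictly monotone strong rationalizations that does not converge to it.
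\end{proposition}

\subsection{The size of a design}

Every design is countable, so we measure a design by its closure. Let $D$ be the set of pairs $(x,y)$ with $x\neq y$ that lie in the closure of $\{(p,q):\{p,q\}\text{ is offered}\}$.

\begin{theorem}\label{thm:dim}
Let $X=[0,1]^d$ with $d\geq2$, ordered by vector dominance, and let $>$ be the strict part of $\geq$.
\begin{enumerate}
\item If a design achieves weak recovery, then $D$ has positive two-dimensional Hausdorff measure.
\item There is a design that achieves weak recovery and for which $D$ has Hausdorff dimension $2$.
\item If a design achieves strong recovery, then $D$ contains every incomparable pair, and so has dimension $2d$.
\end{enumerate}
\end{theorem}

The design in part (2) places the alternatives on a sequence of increasing curves, and compares each curve only with the next. The subject's transitivity supplies all other comparisons.

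\section{Applications}\label{sec:applications}

\subsection{Consumption bundles}

A \emph{face} of $\R^d_+$ is a set $\{x:x_i=0\text{ for all }i\notin J\}$, where $J$ is a nonempty set of goods.

\begin{proposition}\label{prop:orthant}
Let $X=\R^d_+$, with strict dominance $\gg$. For an exhaustive design, weak recovery and strong recovery each hold if and only if $B\cap F$ is dense in $F$ for every face $F$.
\end{proposition}

Brackets with more than one element are needed when goods are mutually exclusive. Let $X=\{x\in\R^2_+:x_1x_2=0\}$, and let $B$ be its rational points. A sequence that tends to the origin along alternating axes has no upper bound, so the squeezing property fails. But $\{(\varepsilon,0),(0,\varepsilon)\}$ is an upper bracket of the origin for rational $\varepsilon>0$, and all other points have singleton brackets. Exhaustive designs on $B$ therefore achieve strong recovery.

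\subsection{Lotteries and Anscombe--Aumann acts}

Let $\Omega$ be a finite set of states, and let $X=\Delta([0,1]^m)^\Omega$ have the product of the weak* topologies. Order $X$ by first-order stochastic dominance in each state, and let $>$ be the strict part of this order. Let $B$ consist of the acts that, in each state, assign rational probabilities to finitely many rational prizes. A \emph{sure act} pays $(s,\ldots,s)$ with certainty, with the same $s$ in every state.

\begin{proposition}\label{prop:AA}
In this environment the bracketing property holds, and exhaustive designs achieve both weak and strong recovery. Weak recovery is also achieved by each of the following designs:
\begin{enumerate}
\item offer each act in $B$ against each other sure act in $B$;
\item fix a compatible metric and any $\varepsilon>0$, and offer all pairs from $B$ at distance less than $\varepsilon$.
\end{enumerate}
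\end{proposition}

The first design is the familiar price list. The same proof applies to the cube of Theorem~\ref{thm:dim}. There, pairs may be confined to any fixed distance, but their distances cannot tend to zero along the sequence, since $D$ would then be countable.

\subsection{Information structures}

Let $\Omega$ be a finite set with at least two states, and fix a full-support prior $\pi$. An information structure is a distribution of posteriors with mean $\pi$. Let $X$ be the set of these distributions, with the weak* topology. Blackwell dominance is the order in which $\mu\geq\nu$ if $\int f\,d\mu\geq\int f\,d\nu$ for all continuous convex $f$. Let $>$ be its strict part.

\begin{proposition}\label{prop:blackwell}
If $|\Omega|=2$, some design achieves both weak and strong recovery. If $|\Omega|\geq3$, then for every design and every strictly monotone $\succeq^*$, some sequence of strictly monotone strong rationalizations does not converge to $\succeq^*$.
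\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{Closed classes of preferences}

If the strictly monotone preferences belong to a closed class of locally strict relations, then \cite[Theorem 1]{CEL21} gives weak recovery for exhaustive designs on \emph{every} countable dense set. Example~\ref{ex:boundary} therefore shows that no such class exists on $\R^2_+$. None exists on $\Delta([0,1])$ either. Indeed, a dense set of atomless lotteries contains nothing below $\frac12\delta_0+\frac12\delta_1$, so bracketing fails for that set, and weak recovery fails by Theorem~\ref{thm:weak}. The closed-class theorem thus cannot deliver Propositions~\ref{prop:orthant} and~\ref{prop:AA}. In these environments it matters which dense set is used.

\subsection{The assumptions}

Connectedness cannot be removed from Theorem~\ref{thm:weak}(2). On $[0,1]\cup[2,3]$ there is only one strictly monotone preference, so weak recovery is automatic. Yet bracketing fails if $2\notin B$.

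Our proofs use transitivity, which the weak rationalization theorems of \cite{CEL18,CEL21} do not require. We also assume that the subject makes no errors. Finally, recovery here means, as in CEL, that \emph{all} rationalizations converge. The negative results leave room for a particular estimator to converge.

\appendix

\section{About Regular Orders}\label{app:prelim}

We use the following result of Evren and Ok \cite[Theorem 1]{EO}, which builds on work of Nachbin and Levin.

\begin{lemma}\label{lem:EO}
Let $K$ be a closed preorder on a locally compact separable metric space. There are continuous functions $f_1,f_2,\ldots$ with values in $[0,1]$ such that $x\mathrel{K}y$ if and only if $f_j(x)\geq f_j(y)$ for all $j$.
\end{lemma}

Their theorem gives a family of continuous real functions with this property. We can compose each with an increasing homeomorphism of $\R$ onto $(0,1)$. A countable subfamily suffices, because the open sets $\{(x,y):f(x)<f(y)\}$ cover the complement of $K$, which is Lindel\"of. If $K$ is a closed partial order on a compact metric space, the map $(f_j)_j$ is injective and hence an embedding. So $K$ is regular.

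For the rest of this appendix the order is regular, and in particular closed. Define
\[
\rho(x,y)=\sum_i2^{-i}|\varphi_i(x)-\varphi_i(y)|,\qquad w=\sum_i2^{-i}\varphi_i.
\]
Then $\rho$ is a compatible metric, $w\in\U$, and
\begin{equation}\label{eq:w}
\rho(x,y)=w(x)-w(y)\quad\text{whenever }x\geq y.
\end{equation}
If $A$ is a lower bracket of $x$, so is $A\cap\dn x$, since the discarded sets $\up a$ are closed, finite in number, and miss $x$. We call this \emph{trimming} the bracket. Upper brackets are trimmed in the same way. Throughout the appendices, $F_k=B_1\cup\cdots\cup B_k$.

\begin{lemma}\label{lem:sep}
Let $A,C\subseteq X$ be finite, and suppose that no element of $C$ dominates an element of $A$. Then some $v\in\U$ with values in $[0,1]$ equals $1$ on $A$ and $0$ on $C$.
\end{lemma}

\begin{proof}
If either set is empty, take a constant. Otherwise, for $a\in A$ and $b\in C$ there is $i$ with $\varphi_i(a)>\varphi_i(b)$. Rescale and truncate $\varphi_i$ to obtain $v_{ab}\in\U$ with values in $[0,1]$, $v_{ab}(a)=1$ and $v_{ab}(b)=0$. Let $v=\max_a\min_bv_{ab}$.
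\end{proof}

\begin{lemma}\label{lem:overfit}
Suppose that a neighborhood $V$ of $x$ contains no lower bracket of $x$. Let $u\in\U$ and $s\in\R$ satisfy
\begin{equation}\label{eq:star}
\inf u<s<u(x)\qquad\text{and}\qquad \dn x\cap\{u>s\}\subseteq V.
\end{equation}
Then strong recovery fails. If, in addition, $X$ is connected and $u$ represents a strictly monotone preference, then that preference has strictly monotone strong rationalizations that do not converge to it.
\end{lemma}

\begin{proof}
Fix $y\in B$, to be specified below, and let $A_k=\{a\in F_k\cup\{y\}:u(a)>s\}$. This set is not a lower bracket of $x$, for trimming it would give a lower bracket in $V$. So there are $x_k\to x$ with $x_k\notin\up A_k$. No point with $u\leq s$ dominates an element of $A_k$. By Lemma~\ref{lem:sep} there is $v_k\in\U$, with values in $[0,1]$, such that
\[
v_k=\mathbf 1_{\{u>s\}}\text{ on }F_k\cup\{y\},\qquad v_k(x_k)=0.
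\]

For the first claim, choose $y\in B$ with $u(y)<s$, and give the subject the utility $u^*=(u-s)^+$. Then $x\succ^*y$. The function $u_k=u^*v_k$ is in $\U$, as a product of nonnegative members of $\U$, and it equals $u^*$ on $F_k$. Since $u_k(y)=0=u_k(x_k)$, we have $(y,x)\in\Li$, and convergence fails.

For the second claim, connectedness and denseness allow us to choose $y\in B$ with $s<u(y)<u(x)$. Let $u_k=u+M_kv_k$, with $M_k>|u(x_k)-u(y)|$. This function represents a strictly monotone preference and orders $F_k$ exactly as $u$ does. Also $u_k(y)>u_k(x_k)$. Hence $(y,x)\in\Li$, although $u(x)>u(y)$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If bracketing fails, then strong recovery fails. If also $X$ is connected and a strictly monotone preference exists, then weak recovery fails.
\end{lemma}

\begin{proof}
Reversing the orders and all preferences preserves strong rationalization and closed convergence. Since we construct strong rationalizations, we may assume that lower brackets are the ones missing. So let $x$ be an alternative that is not least and has no lower bracket in the open $\rho$-ball $V$ of radius $r$ around it.

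Some $z$ satisfies $z\not\geq x$, so $\varphi_j(x)>\varphi_j(z)$ for some $j$. Let $u_0=0$ for the first claim. For the second, let $u_0$ be a continuous utility of a strictly monotone preference. Put $u=u_0+w+M\varphi_j$, with $M\geq0$ so large that $u(x)>u(z)$. By \eqref{eq:w}, $u(x)-u(a)\geq\rho(x,a)$ for $a\leq x$. So \eqref{eq:star} holds for any $s$ with $\max\{u(z),u(x)-r\}<s<u(x)$. Apply Lemma~\ref{lem:overfit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
As before, we may assume that some $x$ is not least and has no lower bracket in an open neighborhood $V$. Let $u$ be a continuous utility of $\succeq^*$. Since $x$ strictly dominates the least element, $\inf u<u(x)$. The set $\dn x\setminus V$ is compact, and $u<u(x)$ on it. So \eqref{eq:star} holds for $s$ slightly below $u(x)$, and Lemma~\ref{lem:overfit} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}

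Given a choice sequence $c$, let $R$ be the transitive closure of the union of $\geq$ with
\[
\{(p,q):\{p,q\}\text{ is offered and }p\in c(\{p,q\})\}.
\]

\begin{lemma}\label{lem:chain}
Suppose that every strictly monotone preference is locally strict and that bracketing holds. Suppose also that, for every strictly monotone $\succeq^*$ and every choice sequence for it, $a\mathrel{R}b$ whenever $a,b\in B$ and $a\succ^*b$. Then the design achieves weak recovery.
\end{lemma}

\begin{proof}
Let $u$ be a continuous utility of $\succeq^*$, and let $\succeq_k$ be strictly monotone weak rationalizations. Suppose that $u(x)>s>u(y)$. Then $x$ is not least and $y$ is not greatest. Take a lower bracket $A\subseteq\{u>s\}$ of $x$ and an upper bracket $C\subseteq\{u<s\}$ of $y$.

We have $a\mathrel{R}b$ for all $(a,b)\in A\times C$, and the finitely many chains involved use finitely many offered pairs. So, for all large $k$, $a\succeq_kb$ for all $(a,b)\in A\times C$. By monotonicity, $x'\succeq_ky'$ throughout the open set
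\[
W=\inte\up A\times\inte\dn C.
\]
These comparisons are strict. Indeed, if $y'\succeq_kx'$ for some $(x',y')\in W$, local strictness would give $(x'',y'')\in W$ with $y''\succ_kx''$.

Thus $x\succ^*y$ implies $(x,y)\in\Li$ and $(y,x)\notin\Ls$. The second fact gives $\Ls\subseteq{\succeq^*}$. The first gives ${\succeq^*}\subseteq\Li$, because $\Li$ is closed and $\succeq^*$ is locally strict.
\end{proof}

\subsection*{Sufficiency}
We check the hypothesis of Lemma~\ref{lem:chain}. Let $a,b\in B$ with $a\succ^*b$. The set $L=\{z\in B:a\mathrel{R}z\}$ is a cut that contains $a$. Suppose that $\{p,q\}$ is offered, with $p\in L$ and $q\notin L$. Then $p$ is not chosen, since otherwise $a\mathrel{R}q$. So $q$ is chosen, and $q\succeq^*p$.

It follows that the closed preorder $\succeq^*$ contains $K_L$. Strict monotonicity rules out alternative (b) of the cut property, so (a) holds. If $b\notin L$, then $b\succeq^*a$, a contradiction. Hence $a\mathrel{R}b$.

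\subsection*{Necessity}
Bracketing is necessary by Lemma~\ref{lem:necessary}. Suppose that the cut property fails at $L$, and choose $a\in L$ and $b\in B\setminus L$ with $(b,a)\notin K_L$. Represent $K_L$ by functions $f_j$ as in Lemma~\ref{lem:EO}, numbered so that $f_1(a)>f_1(b)$. Let
\[
u=Mf_1+\sum_j2^{-j}f_j,
\]
with $M\geq0$ so large that $u(a)>u(b)$. This function is weakly increasing for $K_L$, and hence for $\geq$. If $x>y$, then $x\mathrel{K_L}y$ but not $y\mathrel{K_L}x$, because (b) fails. So $u(x)>u(y)$, and $u$ represents a strictly monotone preference $\succeq^*$.

Let the subject choose the member outside $L$ from each straddling pair, and all best elements from every other pair. By the definition of $K_L$, this is a choice sequence for $\succeq^*$.

Since $L$ is a cut, Lemma~\ref{lem:sep} gives $v_k\in\U$ that equals $\mathbf 1_{B\setminus L}$ on $F_k\cup\{a,b\}$. Let $u_k=u+M'v_k$, with $M'>u(a)-u(b)$. It represents a strictly monotone preference $\succeq_k$. Among the first $k$ pairs, the added term favors the chosen member of each straddling pair, and is constant on every other pair. So $\succeq_k$ is a weak rationalization of order $k$. But $b\succ_ka$ for all $k$, while $a\succ^*b$. Weak recovery fails. \qed

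\section{Proof of Theorem~\ref{thm:strong} and Corollary~\ref{cor:exhaustive}}

\subsection*{Sufficiency}
Let $u\in\U$ represent $\succeq^*$, and let $\succeq_k$ be weakly monotone strong rationalizations.

We first show that $a\succ^*b$ implies $a\succ_kb$ for all large $k$. Choose $s$ with $u(b)<s<u(a)$. Since $b\not\geq a$, the linking property applies with $x=b$, $y=a$, $U=\{u<s\}$ and $V=\{u>s\}$. The resulting sequence has a step $(p,q)$ with $u(p)\leq s<u(q)$. We cannot have $p\geq q$, so $\{p,q\}$ is offered. As $p\in Z\setminus V$, we have $p\geq b$. As $q\in Z\setminus U$, we have $a\geq q$. Once this pair has been offered, $a\succeq_kq\succ_kp\succeq_kb$.

Now let $u(x)>s>u(y)$. Take a lower bracket $A\subseteq\{u>s\}$ of $x$ and an upper bracket $C\subseteq\{u<s\}$ of $y$. For large $k$, $a\succ_kb$ for all $(a,b)\in A\times C$. Hence $x'\succ_ky'$ throughout the neighborhood $\up A\times\dn C$ of $(x,y)$. It follows that $\Ls\subseteq{\succeq^*}$, and that $\Li$ contains the closure of $\succ^*$. It also contains $\geq$, by monotonicity.

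It remains to consider $x\succeq^*y$ with $x\not\geq y$ and $(x,y)$ outside the closure of $\succ^*$. For all sufficiently small neighborhoods $U$ of $x$ and $V$ of $y$, we have $u(x')\leq u(y')$ on $U\times V$. So $u(x)=u(y)$; call this value $s$. Then $u\leq s$ on $U$ and $u\geq s$ on $V$. By monotonicity, $u=s$ on all of $Z$. The subject is therefore indifferent in each offered pair of the linking sequence $z_0,\ldots,z_n$. Consequently $z_0\succeq_kz_n$ for all large $k$. Since $(z_0,z_n)\in U\times V$, we conclude that $(x,y)\in\Li$.

\subsection*{Necessity}
Assume strong recovery. Bracketing holds by Lemma~\ref{lem:necessary}. Let $x\not\geq y$, and let $U,V$ be neighborhoods of $x,y$. Shrinking them only makes the linking requirement harder to meet. Since the order is closed, we may assume that they are $\rho$-balls centered at $x$ and $y$, and that no point of $U$ dominates a point of $V$.

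The alternative $x$ is not greatest and $y$ is not least. Take a trimmed upper bracket $C\subseteq U\cap\up x$ of $x$ and a trimmed lower bracket $A\subseteq V\cap\dn y$ of $y$. Let
\[
Z_0=\up(A\cup\{x\})\cap\dn(C\cup\{y\}).
\]
This set contains $x$, $y$, $A$ and $C$. By \eqref{eq:w}, $\up x\cap\dn C\subseteq U$ and $\up A\cap\dn y\subseteq V$. Moreover, $\up A\cap\dn C$ is empty. Hence $Z_0\subseteq Z$.

We construct a preference with an indifference class that meets $B$ exactly in $B\cap Z_0$. Define
\begin{align*}
f(z)&=\min_{b\in C\cup\{y\}}\sum_i2^{-i}\big(\varphi_i(z)-\varphi_i(b)\big)^+,\\
g(z)&=\min_{a\in A\cup\{x\}}\sum_i2^{-i}\big(\varphi_i(a)-\varphi_i(z)\big)^+.
\end{align*}
Then $f,-g\in\U$ and $Z_0=\{f=g=0\}$. Choose $\lambda>0$ outside the countable set $\{f(z)/g(z):z\in B,\ g(z)>0\}$, and give the subject the utility $u=f-\lambda g$. Then $x\sim^*y$, and $B\cap\{u=0\}=B\cap Z_0$.

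Let $T$ be the set of points that can be reached from $C$ by steps within $B\cap Z_0$. It suffices to show that $T$ meets $A$. Suppose that it does not, and let
\[
L=T\cup\{z\in B:u(z)<0\}.
\]
This is a cut. Indeed, let $z\in L$, $z'\in B$ and $z\geq z'$. Either $u(z')<0$, or $u(z')=u(z)=0$. In the latter case $z\in T$ and $z'\in B\cap Z_0$, so $z'\in T$.

By Lemma~\ref{lem:sep}, some $v_k\in\U$ equals $\mathbf 1_{B\setminus L}$ on $F_k\cup A\cup C$. Let $u_k=u+v_k$, and consider one of the first $k$ pairs, $\{p,q\}$.
\begin{itemize}
\item If $u(p)>u(q)$, then $p\in L$ implies $q\in L$. So $u_k(p)>u_k(q)$.
\item If $u(p)=u(q)\neq0$, then both members or neither are in $L$. The same is true if $u(p)=u(q)=0$, because an offered pair is a step in both directions. So $u_k(p)=u_k(q)$.
\end{itemize}
Thus $u_k$ represents a strong rationalization of order $k$. It equals $0$ on $C$ and $1$ on $A$. Hence $y'\succ_kx'$ for all $k$ and all $(x',y')$ in the neighborhood $\dn C\times\up A$ of $(x,y)$. So $(x,y)\notin\Li$, although $x\sim^*y$. This contradicts strong recovery. \qed

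\begin{proof}[Proof of Corollary~\ref{cor:exhaustive}]
In an exhaustive design, alternative (a) of the cut property always holds. Bracketing also implies linking. Indeed, if $x\not\geq y$, brackets supply $b\in B\cap U\cap\up x$ and $a\in B\cap V\cap\dn y$, and $(b,a)$ is a step. Given the two theorems, only the first implication in (1) remains.

Assume the countable order and squeezing properties, and let $V$ be an open neighborhood of $x$. Let $(a_n)$ list $B\cap V$, with each element repeated infinitely often. If no $\{a_n\}$ is a lower bracket of $x$, there are $x_n\to x$ with $x_n\not\geq a_n$. Take an increasing sequence $x_n'\to x$ with $x_n'\leq x_n$, and an index $N$ with $x_N'\in V$. Some $a\in B\cap V$ satisfies $a\leq x_N'$. Then $a\leq x_n$ for all $n\geq N$, which is false whenever $a_n=a$. The argument for upper brackets is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}

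We use the sup norm. The cube satisfies all the hypotheses of Theorem~\ref{thm:weak}. To check local strictness, let $x\succeq y$. We can raise $x$ slightly or lower $y$ slightly, unless $x=\mathbf 1$ and $y=\mathbf 0$, and in that case $x\succ y$.

\subsection*{Part (1)}
Suppose that $D$ has two-dimensional Hausdorff measure zero. For $(\beta,\kappa)\in[1,2]^d\times(0,1)$, let $S_{\beta,\kappa}=\{z\in X:\beta\cdot z=\kappa\}$. Say that $(\beta,\kappa)$ \emph{hits} a set of pairs if that set meets $S_{\beta,\kappa}\times S_{\beta,\kappa}$. We claim that some $(\beta,\kappa)$ does not hit $D$.

Fix $\delta>0$, and let $D_\delta=\{(x,y)\in D:\|x-y\|\geq\delta\}$. Let $E\subseteq D_\delta$ have diameter at most $r$, and fix $(x,y)\in E$. If $(\beta,\kappa)$ hits $E$, then
\[
|\beta\cdot(x-y)|\leq4dr\qquad\text{and}\qquad|\beta\cdot x-\kappa|\leq2dr.
\]
Choose $i$ with $|x_i-y_i|\geq\delta$. Given the other coordinates of $\beta$, the first inequality confines $\beta_i$ to an interval of length at most $8dr/\delta$. Given $\beta$, the second confines $\kappa$ to an interval of length $4dr$. So the parameters that hit $E$ have outer Lebesgue measure at most $32d^2r^2/\delta$. We can cover $D_\delta$ by countably many subsets whose squared diameters have an arbitrarily small sum. Thus the parameters that hit $D_\delta$ form a null set. The claim follows by taking the union over $\delta=1/n$.

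Fix such a $(\beta,\kappa)$, and let $t(z)=\beta\cdot z-\kappa$. For $r>0$ define
\[
\omega(r)=\sup\{\|p-q\|:\{p,q\}\text{ is offered},\ |t(p)|\leq r,\ |t(q)|\leq r\},
\]
with $\sup\varnothing=0$. This function is bounded and nondecreasing. It tends to $0$ with $r$, since otherwise compactness would give a pair of $D$ with both members in $S_{\beta,\kappa}$. Let $\psi(r)=\int_1^2\omega(r\tau)\,d\tau$ for $r>0$, and extend $\psi$ to an odd function on $\R$. Then $\psi$ is continuous and nondecreasing, and $\omega(r)\leq\psi(r)\leq\omega(2r)$ for $r>0$. The function
\[
u(z)=z_1+t(z)+\psi(t(z))
\]
represents a strictly monotone preference.

Consider the cut $L=\{z\in B:t(z)\leq0\}$. Let $\{p,q\}$ be offered, with $p\in L$ and $q\notin L$, and put $r=\max\{-t(p),t(q)\}$. Then
\[
u(q)-u(p)\geq-\|p-q\|+\psi(r)\geq0.
\]
So the preference represented by $u$ contains $K_L$, and alternative (b) fails.

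Let $e_1,e_2$ be the first two unit vectors. Choose $a\in L$ close to $(\kappa/\beta_1)e_1$ and $b\in B\setminus L$ close to $(\kappa/\beta_2)e_2$. This is possible because both points lie in the closures of the open sets $\{t<0\}$ and $\{t>0\}$. The values of $u$ at the two points are $\kappa/\beta_1>0$ and $0$. Hence $u(a)>u(b)$, and alternative (a) fails too. By Theorem~\ref{thm:weak}, weak recovery fails.

\subsection*{Part (2)}
Let $B$ be the set of rational points. Bracketing holds: to bracket $x$ from below, take $a_i$ rational and slightly below $x_i$ when $x_i>0$, and $a_i=0$ otherwise. Upper brackets are symmetric.

Choose a sequence $(h_n)$ in $B$ that visits every point of $B$ and satisfies $r_n:=\|h_{n+1}-h_n\|\to0$. Such a sequence is obtained from any enumeration by subdividing the segments between consecutive terms more and more finely. For $s\in[-1,1]$, let $\gamma_n(s)$ be $h_n+s\mathbf 1$ with each coordinate truncated to $[0,1]$. So $\gamma_n$ is a $1$-Lipschitz path from $\mathbf 0$ to $\mathbf 1$, with $\gamma_n(0)=h_n$. Offer all pairs of distinct points of the form
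\[
\{\gamma_n(s),\gamma_{n+1}(s')\},\qquad s,s'\in[-1,1]\text{ rational},\quad|s-s'|\leq r_n.
\]

The members of such a pair are at distance at most $2r_n$. Thus a sequence of offered pairs that converges to a point off the diagonal involves only finitely many values of $n$. It follows that $D$ is covered by the sets $\gamma_n([-1,1])\times\gamma_{n+1}([-1,1])$ and their transposes. These are countably many Lipschitz images of a square, so $D$ has dimension at most $2$.

We now verify the hypothesis of Lemma~\ref{lem:chain}. Let $u$ be a continuous utility of the subject. Suppose that $z=\gamma_j(s)$ and $z'=\gamma_{j'}(s')$, where $|j-j'|=1$, $s$ and $s'$ are rational, and $u(z)>u(z')$. Write $r=\|h_j-h_{j'}\|$. We cannot have $s'-s>r$, since then $z'\geq z$. If $s-s'>r$, then $z\geq z'$. Otherwise the pair is offered and $z$ is chosen. In either case $z\mathrel{R}z'$.

Let $a=h_n$ and $b=h_m$, with $u(a)>u(b)$. Let $n=j_0,j_1,\ldots,j_l=m$ be the consecutive integers from $n$ to $m$. On each path $\gamma_j$, the values of $u$ at rational parameters are dense in $[u(\mathbf 0),u(\mathbf 1)]$. So we can choose rational $s_0,\ldots,s_l$, with $s_0=s_l=0$, such that $u(\gamma_{j_i}(s_i))$ is strictly decreasing in $i$. The preceding paragraph gives $a\mathrel{R}b$. The design therefore achieves weak recovery, and by part (1) the dimension of $D$ is exactly $2$.

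\subsection*{Part (3)}
The linking property holds by Theorem~\ref{thm:strong}. Let $x,y$ be incomparable. Take arbitrarily small disjoint neighborhoods $U,V$ such that no point of $U$ dominates a point of $V$. Since $[x,y]$ is empty, a linking sequence has a step from $U$ to $V$, and this step must be an offered pair. Hence $(x,y)\in D$. The incomparable pairs form a nonempty open subset of $X\times X$, so $D$ has dimension $2d$. \qed

\section{Proofs for Section~\ref{sec:applications} and Example~\ref{ex:halves}}\label{app:applications}

\begin{proof}[Proof of Proposition~\ref{prop:orthant}]
Strictly monotone preferences are locally strict, because $x+\varepsilon\mathbf 1\succ x$. By Corollary~\ref{cor:exhaustive}, we need only determine when bracketing holds.

Any $b\in B$ with $b\gg x$ is an upper bracket of $x$, so upper brackets always exist. Let $x\neq0$ have support $J$. If $B$ is dense in the face given by $J$, choose $a\in B$ in that face, with $a_i$ slightly below $x_i$ for $i\in J$. Then $\{a\}$ is a lower bracket of $x$. Conversely, a lower bracket of $x$ contains some $a\leq x$, and this $a$ lies in every face that contains $x$. So bracketing makes $B$ dense in each face.
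\end{proof}

The cube, the space of acts and the space of information structures are compact and convex. Each has a closed partial order with a least element $\bot$ and a greatest element $\top$. Mixing $z\neq\top$ with $\top$ strictly raises it, and mixing $z\neq\bot$ with $\bot$ strictly lowers it. As for the cube, it follows that strictly monotone preferences are locally strict. The function $w$ of Appendix~\ref{app:prelim} represents one such preference. So all the hypotheses of Theorem~\ref{thm:weak} hold in these spaces.

\begin{lemma}\label{lem:path}
Let $X$ be the cube or the space of acts, and let $u$ be a continuous utility of a strictly monotone preference. If $u(a)>u(b)$, $a\neq\top$ and $b\neq\bot$, there is a continuous path from $a$ to $b$ along which $u$ strictly decreases.
\end{lemma}

\begin{proof}
Neither $a$ nor $b$ is $\bot$ or $\top$. These two are extreme points, so the segment $z_\tau=(1-\tau)a+\tau b$ avoids them. Let
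\[
z_\tau^\theta=\begin{cases}(1-\theta)z_\tau+\theta\top&\text{if }0\leq\theta\leq1,\\ (1+\theta)z_\tau-\theta\bot&\text{if }-1\leq\theta\leq0.\end{cases}
\]
The function $\theta\mapsto u(z_\tau^\theta)$ increases strictly and continuously from $u(\bot)$ to $u(\top)$. It takes the value $(1-\tau)u(a)+\tau u(b)$ at a unique point $\theta(\tau)$. The function $\theta(\cdot)$ has a compact graph, so it is continuous, and $\theta(0)=\theta(1)=0$. The path $\tau\mapsto z_\tau^{\theta(\tau)}$ is as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AA}]
We show that every lottery $\mu\in\Delta([0,1]^m)$ has arbitrarily close singleton brackets with rational prizes and probabilities. Taking products over states then gives the bracketing property.

Fix $\varepsilon\in(0,1)$. Partition $[0,1]$ into finitely many intervals of length less than $\varepsilon$, whose interior endpoints are not atoms of any marginal of $\mu$. Their products partition the cube into cells $Q$ with $\mu$-null relative boundaries. For each cell with $\mu(Q)>0$, choose a rational prize $q_Q$ that is below, and within $2\varepsilon$ of, every point of $Q$. Choose also a rational $r_Q$ with $(1-\varepsilon)\mu(Q)<r_Q<\mu(Q)$. Summing over these cells, let
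\[
\nu=\sum_Qr_Q\delta_{q_Q}+\Big(1-\sum_Qr_Q\Big)\delta_{\mathbf 0}.
\]
Then $\nu\to\mu$ as $\varepsilon\to0$. By the portmanteau theorem, the lotteries $\mu'$ with $\mu'(Q)>r_Q$ for all these cells form a neighborhood of $\mu$. For such $\mu'$ and any continuous increasing $f$ with $f(\mathbf 0)=0$,
\[
\int f\,d\mu'\geq\sum_Q\mu'(Q)f(q_Q)\geq\int f\,d\nu.
\]
So $\{\nu\}$ is a lower bracket of $\mu$. Upper brackets are symmetric. Corollary~\ref{cor:exhaustive} now covers exhaustive designs.

For the other two designs we use Lemma~\ref{lem:chain}. Let $a,b\in B$, with $u(a)>u(b)$.

The sure acts form a path from $\bot$ to $\top$. So some sure act $e\in B$ has $u(a)>u(e)>u(b)$. In design (1), $a\mathrel{R}e\mathrel{R}b$.

In design (2), if $a=\top$ or $b=\bot$, then $a\geq b$. Otherwise Lemma~\ref{lem:path} gives $a=z_0,\ldots,z_n=b$, with strictly decreasing utilities and consecutive distances less than $\varepsilon$. For each $i<n$, bracketing supplies $p_i,q_i\in B$ with $p_i\leq z_i$ and $q_i\geq z_{i+1}$, arbitrarily close to $z_i$ and $z_{i+1}$. Take them so close that $\{p_i,q_i\}$ is offered and $u(p_i)>u(q_i)$. Then $z_i\mathrel{R}z_{i+1}$ for each $i$, so $a\mathrel{R}b$.
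\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blackwell}]
With two states, identify beliefs with numbers in $[0,1]$. We use the standard representation of $\mu$ by $G_\mu(t)=\int(t-z)^+\,d\mu(z)$; see \cite{GK}. It identifies $X$ with the set of convex functions $G$ on $[0,1]$ satisfying
\[
(t-\pi)^+\leq G(t)\leq(1-\pi)t,
\]
with the pointwise order and the uniform metric. The closed ball in $X$ with center $G$ and radius $\varepsilon$ has a least element, namely $\max\{G(t)-\varepsilon,(t-\pi)^+\}$. It also has a greatest element, namely its pointwise supremum. Let $B$ consist of these two elements for each ball with rational radius and center in a fixed countable dense set. Every alternative is interior to arbitrarily small balls of this kind. So $B$ is dense and bracketing holds. Apply Corollary~\ref{cor:exhaustive}.

With three or more states, let $\mu_v=\frac12\delta_{\pi+v}+\frac12\delta_{\pi-v}$, where $v$ is a small nonzero vector whose coordinates sum to zero. These vectors form an open subset of a space of dimension at least two. If $\nu\leq\mu_v$, then $\nu$ is supported on the segment from $\pi-v$ to $\pi+v$, because the distance to that segment is a convex function. Hence a given $\nu\neq\delta_\pi$ is dominated by $\mu_v$ only for $v$ on a single line.

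Fix $v_0$. Finitely many lines do not cover a neighborhood of $v_0$, and $v\mapsto\mu_v$ is continuous. So the neighborhood $X\setminus\{\delta_\pi\}$ of $\mu_{v_0}$ contains no lower bracket of $\mu_{v_0}$, whatever $B$ is. Since $\mu_{v_0}$ is not least, bracketing fails. Apply Proposition~\ref{prop:none}.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:halves}]
No offered pair straddles the cut $L=\{z\in B:z_1<\alpha\}$. So $K_L$ equals $\geq$, and alternative (b) fails. Alternative (a) fails because $e_2\in L$, $e_1\notin L$ and $e_1\not\geq e_2$. By Theorem~\ref{thm:weak}, the design does not achieve weak recovery.

Let $\succeq$ and $\succeq'$ be strictly monotone preferences that weakly rationalize all the choices. Their restrictions to each of the boxes $\{z_1\leq\alpha\}$ and $\{z_1\geq\alpha\}$ are locally strict. If they differed on one box, they would rank a nonempty open set of its pairs in strictly opposite ways. That set would contain an offered pair, which is impossible. So they agree on each box.

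Now let $a\succ b$, with $a$ and $b$ on opposite sides. If $a=\top$ or $b=\bot$, then $a>b$, so $a\succ'b$. Otherwise the path of Lemma~\ref{lem:path} meets $\{z_1=\alpha\}$ at a point $z$ with $a\succ z\succ b$. Then $a\succ'z\succ'b$. Thus $\succ$ is contained in $\succ'$, and by symmetry the two preferences are equal.
\end{proof}

\end{document}
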